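\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\setlist[enumerate,1]{label=\textup{(\roman*)}}
\setlist[enumerate,2]{label=\textup{(\alph*)}}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

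\begin{document}

\title{\bfseries Sharp Conditions and Rates for Solving Non-Monotone Inclusions Using Monotone Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove a sharp form of the convergence theorem of Le, Dao, and Th\'era for the Generalized Proximal Point Algorithm associated with a monotone pair $(F,v)$. For weak convergence, we remove the closed graph assumption and characterize the surjective kernels and step sizes for which the algorithm always converges. For strong convergence, uniform monotonicity and $\sum\gamma_n=+\infty$ suffice. For strongly monotone pairs and constant steps, the worst-case error has order $n^{-1/4}$ for arbitrary kernels and $n^{-(1+\theta)/(4(1-\theta))}$ for $\theta$-H\"older kernels. For Lipschitz kernels, we obtain linear convergence with no condition on $v^{-1}$, and the exact worst-case error after an explicit number of steps.
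\end{abstract}

\paragraph{Keywords:} Non-monotone inclusions, monotone pairs, warped resolvents, proximal point algorithm, worst-case rates.

\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 47J25, 49J53, 65K15.

\section{Introduction}

We are concerned with the inclusion
\begin{equation}\label{main}
0\in F(x),
\end{equation}
where $\HH$ is a real Hilbert space and $F:\HH\rightrightarrows\HH$ may fail to be monotone, as happens for the optimality conditions of nonconvex programs. In the maximally monotone case, the basic method is the proximal point algorithm \cite{Rockafellar}. Br\'ezis and Lions \cite{BL} proved its weak convergence when the squares of the step sizes are not summable, and Gu and Yang \cite{GY} found its exact worst-case residual for constant steps.

Adly, Cojocaru, and Le \cite{acl} replaced the monotonicity of $F$ by that of a pair $(F,v)$, for an auxiliary mapping $v:\HH\to\HH$ called the kernel. On this basis, Le, Dao, and Th\'era \cite{LDT} studied the Generalized Proximal Point Algorithm
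\[
(\textbf{GPPA}):\quad x_0\in\HH,\quad x_n\in J^v_{\gamma_nF}(x_{n-1}),\quad n=1,2,\dots,
\]
where $\gamma_n>0$ and $J^v_{\gamma F}=(\gamma F+v)^{-1}\circ v$ is the warped resolvent of B\`ui and Combettes \cite{bc}. Their main theorem assumes a range condition and the existence of a solution $x^*$. It gives
\begin{itemize}
\item weak convergence, if $(F,v)$ is monotone, $F$ has a strongly-weakly closed graph, $v$ is a bijection with weakly continuous inverse, and $\sum\gamma_n^2=+\infty$;
\item strong convergence, without a rate, if $(F,v)$ is $\alpha$-strongly monotone and $\gamma:=\inf\gamma_n>0$;
\item the estimate
\begin{equation}\label{old}
\|x_n-x^*\|\le \ell L\,(1+\alpha\gamma L^{-2})^{-n}\|x_0-x^*\|,
\end{equation}
if moreover $v$ is $L$-Lipschitz and $v^{-1}$ is $\ell$-Lipschitz continuous.
\end{itemize}
Inertial and splitting versions have since been analyzed in \cite{LMT1,LMT2}. Le, Mordukhovich, and Th\'era \cite{LMoT} proved linear convergence of $(v(x_n))$ under an adaptive strong monotonicity condition, and also treated persistent errors. In these works, weak convergence still uses a closed graph, and rates for $(x_n)$ are deduced from a Lipschitz property of $v^{-1}$ or $F^{-1}$. This leaves open which hypotheses are needed, and how fast $(x_n)$ converges without them.

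Our first contribution concerns the hypotheses. We show that the closed graph assumption is superfluous. For a surjective kernel, we then prove that (\textbf{GPPA}) converges weakly for every admissible $F$ if and only if $\sum\gamma_n^2=+\infty$ and $v^{-1}$ is weakly continuous along sequences whose distance to their weak limit strictly decreases (Theorem~\ref{t:converse}). For strong convergence, we weaken strong monotonicity to uniform monotonicity, and $\inf\gamma_n>0$ to the necessary condition $\sum\gamma_n=+\infty$. Here $v$ may be discontinuous.

Our second contribution concerns the rates (Theorems~\ref{t:main} and~\ref{t:sharp}). For every $\alpha$-strongly monotone pair and all step sizes, we prove
\[
\|x_n-x^*\|^2\le\frac{\|v(x_0)-v(x^*)\|^2}{4\alpha\sqrt{\gamma_1^2+\dots+\gamma_n^2}}.
\]
The constant $4$ is the best possible, and for each choice of steps the bound is sharp within a factor $\sqrt\pi$. We also determine the optimal exponent for H\"older kernels. For Lipschitz kernels, we show that \eqref{old} holds \emph{with $\ell L$ replaced by $1$} after an explicit number of iterations, with no assumption on $v^{-1}$. Our bound is then the exact worst-case error, for variable steps as well. These estimates for $(x_n)$ cannot be obtained by applying $v^{-1}$ to known estimates for $(v(x_n))$, since no continuity of $v^{-1}$ is available.

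Section~\ref{sec2} collects definitions and two classical results. Section~\ref{sec3} contains energy estimates and a construction of proximal sequences through prescribed points. The main results are proved in Section~\ref{sec4} and applied in Section~\ref{sec5}. Section~\ref{sec6} lists the remaining questions.

\section{Notations and background material}\label{sec2}

We write $\gra F$, $\ran F$, and $\zer F$ for the graph, range, and set of zeros of $F$. The symbols $\to$ and $\wto$ stand for strong and weak convergence. Weak continuity and weak closedness are always meant sequentially. The graph of $F$ is \emph{strongly-weakly closed} if $u_n\in F(x_n)$, $x_n\wto x$, and $u_n\to u$ imply $u\in F(x)$. A kernel $v$ is \emph{$(L,\theta)$-H\"older} if $\|v(x)-v(y)\|\le L\|x-y\|^\theta$ for all $x,y\in\HH$. Lipschitz and H\"older constants are taken positive.

Consider the inequality
\begin{equation}\label{pair}
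\ip{u-u'}{v(x)-v(x')}\ge\phi(\|x-x'\|)\quad\text{for all }(x,u),(x',u')\in\gra F.
\end{equation}
The pair $(F,v)$ is called
\begin{itemize}
\item \emph{monotone} if \eqref{pair} holds with $\phi=0$;
\item \emph{uniformly monotone} if it holds with a nondecreasing $\phi:[0,+\infty)\to[0,+\infty)$ that vanishes only at $0$;
\item \emph{$\alpha$-strongly monotone} if it holds with $\phi(t)=\alpha t^2$, where $\alpha>0$.
\end{itemize}
In the last two cases, $F$ has at most one zero. Taking $v=\Id$ gives the usual notions for operators and their graphs.

\begin{definition}
A kernel $v$ has \emph{property} (K) if it is injective and $y_k\wto y$ whenever $v(y_k)\wto v(y)$ and the sequence $(\|v(y_k)-v(y)\|)$ is strictly decreasing.
\end{definition}

\begin{lemma}\label{l:K}
Let $v$ be bijective. If $v^{-1}$ is weakly continuous, then $v$ has property \textup{(K)}. The converse holds if $\dim\HH<+\infty$ or if $v^{-1}$ is uniformly continuous on bounded sets.
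\end{lemma}

\begin{proof}
The first claim is immediate. For the converse, let $a_k\wto a$. It suffices to find, in every subsequence, a further one along which $v^{-1}(a_k)\wto v^{-1}(a)$. We may therefore assume that $\|a_k-a\|\to r$. If $r=0$, as is always the case in finite dimension, then some subsequence either equals $a$ or has strictly decreasing distances to $a$, and we are done. If $r>0$, apply (K) to the preimages of
\[
a_k'=a+\Big(r+\frac1k\Big)\frac{a_k-a}{\|a_k-a\|},
\]
and use $\|a_k'-a_k\|\to0$ together with uniform continuity.
\end{proof}

A \emph{proximal sequence} of $G:\HH\rightrightarrows\HH$ is a sequence with $w_{n-1}\in w_n+\gamma_nG(w_n)$ for all $n\ge1$. We use the following classical facts.

\begin{lemma}[Minty; see {\cite[Theorems 20.21 and 21.1]{BC}}]\label{l:Minty}
Every monotone subset of $\HH\times\HH$ lies in the graph of a maximally monotone operator. If $G$ is maximally monotone, then $\ran(\Id+\gamma G)=\HH$ for all $\gamma>0$.
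\end{lemma}

\begin{lemma}[Br\'ezis--Lions \cite{BL}; see {\cite[Theorem 23.41]{BC}}]\label{l:BL}
If $G$ is maximally monotone, $\zer G\ne\varnothing$, and $\sum\gamma_n^2=+\infty$, then every proximal sequence of $G$ converges weakly to a zero of $G$.
\end{lemma}

\section{Nonlinear Resolvents and Their Orbits}\label{sec3}

We first show that the range condition under which the warped resolvent is defined can replace the closedness of the graph.

\begin{proposition}\label{p:zero}
Let $(F,v)$ be monotone, with $\ran v\subseteq\ran(\gamma F+v)$ for some $\gamma>0$.
\begin{enumerate}
\item\label{p:zero1} If $y\in\HH$ satisfies $\ip{u}{v(x)-v(y)}\ge0$ for all $(x,u)\in\gra F$, then $v(y)\in v(\zer F)$.
\item\label{p:zero2} If $(F,v)$ is $\alpha$-strongly monotone and $v$ is $L$-Lipschitz continuous, then $\zer F\neq\varnothing$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:zero1}: Choose $(x,u)\in\gra F$ with $v(y)=v(x)+\gamma u$. The hypothesis gives $-\gamma\|u\|^2\ge0$. Hence $u=0$ and $v(y)=v(x)$.

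\ref{p:zero2}: Let $y_0\in\HH$, $y_k\in J^v_{\gamma F}(y_{k-1})$, and $D_k=\|v(y_{k+1})-v(y_k)\|$. Since $(v(y_{k-1})-v(y_k))/\gamma\in F(y_k)$, we have for $k\ge1$
\[
\alpha\gamma L^{-2}D_k^2\le\alpha\gamma\|y_{k+1}-y_k\|^2\le D_k(D_{k-1}-D_k)\le D_{k-1}^2/4.
\]
Thus $D_k\le D_{k-1}/(1+\alpha\gamma L^{-2})$, and $(y_k)$ is a Cauchy sequence. Let $y$ be its limit. Then $v(y_k)\to v(y)$, and the above elements of $F(y_k)$ tend to $0$. Passing to the limit in \eqref{pair} shows that \ref{p:zero1} applies to $y$.
\end{proof}

Given a sequence $(x_n)$ generated by (\textbf{GPPA}) and $x^*\in\zer F$, put
\[
w_n=v(x_n)-v(x^*),\qquad u_n=\frac{w_{n-1}-w_n}{\gamma_n}\in F(x_n),\qquad R=\|w_0\|.
\]
Expanding the squares of $w_{n-1}=w_n+\gamma_nu_n$ and $u_{n-1}=u_n+(u_{n-1}-u_n)$ gives
\begin{align}
\|w_{n-1}\|^2&=\|w_n\|^2+2\gamma_n\ip{u_n}{w_n}+\gamma_n^2\|u_n\|^2&&(n\ge1),\label{eq:w}\\
\|u_{n-1}\|^2&\ge\|u_n\|^2+\frac2{\gamma_n}\ip{u_{n-1}-u_n}{w_{n-1}-w_n}&&(n\ge2).\label{eq:u}
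\end{align}
As in \cite{BL,LDT}, it follows that $(\|w_n\|)$ and $(\|u_n\|)$ are nonincreasing when $(F,v)$ is monotone. We set
\[
t_n=\sum_{k=1}^n\gamma_k,\qquad \sigma_n=\Big(\sum_{k=1}^n\gamma_k^2\Big)^{1/2},
\]
and, when $\alpha$ and $L$ are given,
\[
\mu=\frac{\alpha}{L^2},\qquad q_n=\prod_{k=1}^n\frac1{1+\mu\gamma_k},\qquad s_n=\sum_{k=1}^n\Big(\frac{\mu\gamma_k}{1+\mu\gamma_k}\Big)^2,
\]
with $t_0=0$ and $q_0=1$.

\begin{proposition}\label{p:energy}
Let $(F,v)$ be $\alpha$-strongly monotone and $n\ge1$.
\begin{enumerate}
\item\label{p:energy1} We have $E_n:=\|w_n\|^2+\sigma_n^2\|u_n\|^2+2\alpha\sigma_n\|x_n-x^*\|^2\le R^2$.
\item\label{p:energy2} If $v$ is $L$-Lipschitz continuous, then for every $t\in[0,s_n]$,
\[
e^{-t}\|w_n\|^2+(1-e^{-t})\mu^{-2}\|u_n\|^2\le q_n^2R^2.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:energy1}: The inequality $E_1\le R^2$ follows from \eqref{eq:w}. For $n\ge2$, write $a=\|x_n-x^*\|$, $b=\|x_{n-1}-x^*\|$, $\gamma=\gamma_n$, and $\sigma=\sigma_{n-1}$, so that $\sigma_n^2=\sigma^2+\gamma^2$. By \eqref{eq:w}, \eqref{eq:u}, strong monotonicity, and $\|x_n-x_{n-1}\|\ge|a-b|$,
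\[
\frac{E_{n-1}-E_n}{2\alpha}\ge\gamma a^2+\frac{\sigma^2}{\gamma}(a-b)^2+\sigma b^2-\sigma_na^2.
\]
The Cauchy--Schwarz inequality, applied to $a=(a-b)+b$, gives
\[
a^2\le\frac{\sigma+\gamma}{\sigma^2}\Big(\frac{\sigma^2}{\gamma}(a-b)^2+\sigma b^2\Big).
\]
Therefore
\[
\frac{E_{n-1}-E_n}{2\alpha}\ge\Big(\gamma+\frac{\sigma^2}{\sigma+\gamma}-\sigma_n\Big)a^2=\frac{(\sigma+\gamma-\sigma_n)^2}{2(\sigma+\gamma)}\,a^2\ge0.
\]

\ref{p:energy2}: The left-hand side of \eqref{pair} is now at least $\mu\|v(x)-v(x')\|^2$. Hence $\ip{u_k}{w_k}\ge\mu\|w_k\|^2$ for $k\ge1$, and $\ip{u_{k-1}-u_k}{u_k}\ge\mu\gamma_k\|u_k\|^2$ for $k\ge2$. These inequalities yield $\|u_k\|\ge\mu\|w_k\|$ and $\|u_{k-1}\|\ge(1+\mu\gamma_k)\|u_k\|$. Put
\[
W_k=\frac{\|w_k\|^2}{q_k^2},\qquad U_k=\frac{\|u_k\|^2}{\mu^2q_k^2},\qquad c_k=\Big(\frac{\mu\gamma_k}{1+\mu\gamma_k}\Big)^2.
\]
Then $U_k\ge W_k$ and $(U_k)$ is nonincreasing. By \eqref{eq:w},
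\[
\|w_{k-1}\|^2\ge(1+2\mu\gamma_k)\|w_k\|^2+\gamma_k^2\|u_k\|^2.
\]
Division by $q_{k-1}^2$ gives $W_{k-1}\ge(1-c_k)W_k+c_kU_k$. For $1\le k\le n$, we deduce that $U_n-W_{k-1}\le(1-c_k)(U_n-W_k)$. Consequently,
\[
U_n-R^2\le(U_n-W_n)\prod_{k=1}^n(1-c_k)\le e^{-t}(U_n-W_n),
\]
which is the claim.
\end{proof}

The next result is the key to the necessity of (K). It shows that strict decrease of the norm is the only constraint on a weakly null sequence, up to extraction, for it to be visited by a proximal sequence. Spirals through successive orthogonal directions appear in Hundal's counterexample \cite{Hundal}. The idea of turning a strongly self-contracted curve into an orbit by changing its speed appears, for smooth curves in $\R^d$, in Durand-Cartagena and Lemenant \cite{DL}. Here both the points to be visited and the step sizes are prescribed.

\begin{proposition}\label{p:orbit}
Suppose that $\sum\gamma_n=+\infty$, $a_k\wto0$, and $(\|a_k\|)$ is strictly decreasing. Then there is a sequence $w_n\wto0$, having a subsequence in common with $(a_k)$, with the following properties. If $u_n=(w_{n-1}-w_n)/\gamma_n$, then the set $\{(w_n,u_n):n\ge1\}$ is monotone and $\ip{u_n}{w_n}>0$ for all $n\ge1$.
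\end{proposition}

\begin{proof}
\emph{Step 1: a polygonal path.} Call a chain $p_0,\dots,p_M$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\ip{p_{m-1}-p_m}{p_m-y}>0\quad\text{for }1\le m\le M,\quad y\in\{p_{m+1},\dots,p_M,0\}.
\end{equation}
For such a chain, a convex combination gives
\begin{equation}\label{eq:segment}
\ip{p_{m-1}-p_m}{p_m-\rho p_M}>0\quad\text{for }1\le m\le M,\quad 0\le\rho<1.
\end{equation}
Let $r=\lim\|a_k\|$ and $e_k=a_k/\|a_k\|$. After extraction, $e_k\wto\bar e$, and then $r\bar e=0$. If $\bar e\ne0$, we discard finitely many terms so that $\ip{a_k}{\bar e}>0$ for all $k$. We claim that an admissible chain ending at $p_M=a_k$ extends to an admissible chain ending at $a_l$, for every sufficiently large $l$.

Suppose that $\bar e\ne0$, so that $r=0$, and append the single point $a_l$. The inequalities \eqref{eq:adm} with $m\le M$ and $y=a_l$ hold for large $l$ because $a_l\to0$. The remaining one is
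\[
\ip{a_k-a_l}{a_l}=\|a_l\|\big(\ip{a_k}{e_l}-\|a_l\|\big)>0,
\]
which also holds for large $l$.

Suppose that $\bar e=0$. Choose $\lambda>1$ with $\lambda r<\|a_k\|$. Choose an integer $I\ge1$ such that $\kappa=\lambda^{1/I}$ and $\omega=\pi/(2I)$ satisfy $\kappa\cos\omega>1$. This is possible since $\kappa\cos\omega=1+(\ln\lambda)/I+O(I^{-2})$. Take $l$ so large that $\lambda\|a_l\|<\|a_k\|$, and append
\[
b_i=\|a_l\|\,\kappa^{I-i}\big(\cos(i\omega)\,e_k+\sin(i\omega)\,e_l\big),\qquad i=0,\dots,I.
\]
Then $b_I=a_l$, and $a_k-b_0$ is a positive multiple of $e_k$. As $l\to+\infty$, each $b_i$ converges weakly to $\rho_ia_k$ for some $\rho_i\in[0,1)$. By \eqref{eq:segment}, the inequalities with $m\le M$ and $y=b_i$ hold for large $l$. It remains to prove the positivity of
\[
\frac{\ip{e_k}{b_0-y}}{\|a_l\|}\quad\big(y\in\{b_1,\dots,b_I,0\}\big)
\]
and, for $1\le i\le I$, of
\[
\frac{\ip{b_{i-1}-b_i}{b_i-y}}{\|a_l\|^2}\quad\big(y\in\{b_{i+1},\dots,b_I,0\}\big).
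\]
These finitely many quantities are affine functions of $\ip{e_k}{e_l}$ with coefficients independent of $l$. Since $\ip{e_k}{e_l}\to0$, it suffices to evaluate them at $\ip{e_k}{e_l}=0$. The first ones then equal $\lambda$ or $\lambda-\kappa^{I-j}\cos(j\omega)$ with $j\ge1$, and are positive. The second ones equal $\kappa^{2(I-i)}(\kappa\cos\omega-1)>0$ for $y=0$, and
\[
\kappa^{2(I-i)}\Big[(\kappa\cos\omega-1)\big(1-\kappa^{-j}\cos(j\omega)\big)+\kappa^{1-j}\sin\omega\,\sin(j\omega)\Big]>0
\]
for $y=b_{i+j}$. This proves the claim.

Start with the chain consisting of the first term of $(a_k)$ and extend it repeatedly. We obtain a sequence $(p_m)$ that contains a subsequence of $(a_k)$ and whose initial parts are all admissible. Moreover, $p_m\wto0$. This is clear if $\bar e\ne0$. If $\bar e=0$, it holds because the coefficients of $e_k$ and $e_l$ in $b_i$ lie in $[0,\|a_k\|]$.

\emph{Step 2: the choice of speeds.} Put $d_m=p_{m-1}-p_m$, and let $D$ be the diameter of $\{p_m:m\ge0\}$. The numbers $\ip{d_m}{p_m-p_j}$, $j>m$, are positive and tend to $\ip{d_m}{p_m}>0$. Hence their infimum $\delta_m$ is positive. With $\eta_m=\min\{\|d_m\|,\delta_m/D\}>0$, the convex cone
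\[
K_m=\{y\in\HH:\ip{d_m}{y}\ge\eta_m\|y\|\}
\]
contains $d_m$ and every $p_m-p_j$ with $j\ge m$.

Since $\sum\gamma_n=+\infty$, we can split the positive integers into consecutive nonempty finite blocks $N_1,N_2,\dots$ such that the sums $\Gamma_m=\sum_{n\in N_m}\gamma_n$ satisfy $D/\Gamma_j\le\eta_m/\Gamma_m$ whenever $m<j$. Define
\[
w_0=p_0,\qquad u_n=d_m/\Gamma_m\quad(n\in N_m),\qquad w_n=w_{n-1}-\gamma_nu_n.
\]
For $n\in N_m$, the point $w_n$ lies on the segment $[p_{m-1},p_m]$, and it equals $p_m$ at the end of the block. Thus $w_n\wto0$ and $\ip{u_n}{w_n}\ge\ip{d_m}{p_m}/\Gamma_m>0$.

Within a block, $u_n$ is constant and the monotonicity inequality is trivial. Let $n\in N_m$ and $n'\in N_j$ with $m<j$. Then $w_n-w_{n'}$ is a nonnegative combination of $d_m$, $p_m-p_{j-1}$, and $p_m-p_j$, so it belongs to $K_m$. Therefore
\[
\ip{u_n-u_{n'}}{w_n-w_{n'}}\ge\Big(\frac{\eta_m}{\Gamma_m}-\frac{D}{\Gamma_j}\Big)\|w_n-w_{n'}\|\ge0.\qedhere
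\]
\end{proof}

\section{Main Results}\label{sec4}

We work under the standing assumptions of \cite{LDT}, with injectivity of the kernel omitted.

\medskip
\noindent\textbf{Assumption 1}: The pair $(F,v)$ is monotone, and $\ran v\subseteq\ran(\gamma_nF+v)$ for all $n\ge1$.

\smallskip
\noindent\textbf{Assumption 1'}: Assumption 1 holds, and $(F,v)$ is $\alpha$-strongly monotone.

\begin{theorem}\label{t:main}
Suppose that Assumption 1 holds and $\zer F\ne\varnothing$. Let $(x_n)$ be generated by \textup{(\textbf{GPPA})}.
\begin{enumerate}
\item\label{t:weak} If $v$ has property \textup{(K)}, $\ran v$ is weakly closed, and $\sum\gamma_n^2=+\infty$, then $(x_n)$ converges weakly to a solution of \eqref{main}.
\item\label{t:strong} If $(F,v)$ is uniformly monotone and $\sum\gamma_n=+\infty$, then $(x_n)$ converges strongly to the unique solution $x^*$.
\item\label{t:rate} If Assumption 1' holds and $R=\|v(x_0)-v(x^*)\|$, then for all $n\ge1$,
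\begin{equation}\label{eq:general}
\|x_n-x^*\|^2\le\frac{R^2}{4\alpha\sigma_n}.
\end{equation}
In addition:
\begin{enumerate}
\item If $v$ is $(L,\theta)$-H\"older with $0<\theta<1$ and $\inf\gamma_n>0$, then
\begin{equation}\label{eq:holder}
\|x_n-x^*\|=O\big(n^{-\frac{1+\theta}{4(1-\theta)}}\big),
\end{equation}
with a constant depending only on $\alpha$, $L$, $\theta$, $\inf\gamma_n$, and an upper bound for $R$.
\item If $v$ is $L$-Lipschitz continuous, then $\zer F\ne\varnothing$ holds automatically, $\|v(x_n)-v(x^*)\|\le q_nR$, and
\begin{equation}\label{eq:lip}
\|x_n-x^*\|\le\max\Big\{1,\Big(\frac{\ln2}{s_n}\Big)^{1/4}\Big\}\frac{q_nR}{L}.
\end{equation}
In particular, as soon as $s_n\ge\ln2$,
\begin{equation}\label{eq:exact}
\|x_n-x^*\|\le\|x_0-x^*\|\prod_{k=1}^n\frac1{1+\alpha\gamma_kL^{-2}}.
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:weak}: The set $\{(v(x),u):(x,u)\in\gra F\}$ is monotone, so it lies in the graph of a maximally monotone operator $G$. This operator has a zero, and $(v(x_n))$ is one of its proximal sequences. By Lemma~\ref{l:BL}, $v(x_n)\wto\bar w\in\zer G$. Since $\ran v$ is weakly closed, $\bar w=v(y)$ for some $y$. The monotonicity of $G$ allows us to apply Proposition~\ref{p:zero}\ref{p:zero1}, and so $\bar w=v(x^*)$ with $x^*\in\zer F$.

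If $u_m=0$ for some $m$, then $u_n=0$ for all $n\ge m$. In this case $v(x_n)=\bar w$, and hence $x_n=x^*$, for $n\ge m$. Otherwise, \eqref{eq:w} shows that $(\|v(x_n)-v(x^*)\|)$ is strictly decreasing, and (K) gives $x_n\wto x^*$.

\ref{t:strong}: The sequence $(\|x_n-x^*\|)$ need not decrease, so we use an equicontinuity argument in the spirit of Barbalat's lemma. Summing \eqref{eq:w} gives
\begin{equation}\label{eq:sum}
2\sum_{k\ge1}\gamma_k\,\phi(\|x_k-x^*\|)\le R^2.
\end{equation}
Since $\|u_j\|\le\|u_1\|$ for all $j\ge1$, we also have, for $1\le k\le n$,
\begin{equation}\label{eq:equi}
\phi(\|x_n-x_k\|)\le\ip{u_n-u_k}{w_n-w_k}\le2\|u_1\|^2(t_n-t_k).
\end{equation}
Fix $\varepsilon>0$, and choose $\delta>0$ with $2\|u_1\|^2\delta<\phi(\varepsilon)$. When $t_n>\delta$, let $m_n$ be the least index with $t_n-t_{m_n}\le\delta$. Then $1\le m_n\le n$, $\sum_{k=m_n}^n\gamma_k>\delta$, and $m_n\to+\infty$. By \eqref{eq:equi}, $\|x_n-x_k\|<\varepsilon$ for $m_n\le k\le n$. Thus $\|x_n-x^*\|\ge2\varepsilon$ implies
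\[
\sum_{k\ge m_n}\gamma_k\,\phi(\|x_k-x^*\|)\ge\delta\,\phi(\varepsilon).
\]
By \eqref{eq:sum}, this occurs for only finitely many $n$.

\ref{t:rate}: We have
\[
\|w_n\|^2+\sigma_n^2\|u_n\|^2\ge2\sigma_n\ip{u_n}{w_n}\ge2\alpha\sigma_n\|x_n-x^*\|^2.
\]
Together with Proposition~\ref{p:energy}\ref{p:energy1}, this proves \eqref{eq:general}.

(a): Let $\gamma=\inf\gamma_n$, $\beta=(1-\theta)/\theta$, $c=2\alpha\gamma L^{-2/\theta}$, and $r_k=\|w_k\|^2$. Since $\ip{u_k}{w_k}\ge\alpha L^{-2/\theta}r_k^{1/\theta}$, identity \eqref{eq:w} gives $r_{k-1}\ge r_k(1+cr_k^\beta)$. As long as $r_k>0$, it follows that
\[
r_k^{-\beta}-r_{k-1}^{-\beta}\ge c':=\inf_{0<t\le R^{2\beta}}\frac{1-(1+ct)^{-\beta}}{t}>0.
\]
Hence either $r_k=0$ or $r_k\le(c'k)^{-1/\beta}$. For $n\ge2$, apply \eqref{eq:general} to the algorithm started at $x_m$, where $m=\lfloor n/2\rfloor$. We obtain
\[
\|x_n-x^*\|^2\le\frac{r_m}{4\alpha\gamma\sqrt{n-m}}=O\big(n^{-\frac{\theta}{1-\theta}-\frac12}\big),
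\]
which is \eqref{eq:holder}.

(b): Existence follows from Proposition~\ref{p:zero}\ref{p:zero2}. Proposition~\ref{p:energy}\ref{p:energy2} with $t=0$ gives $\|w_n\|\le q_nR$. Now take $t=\min\{s_n,\ln2\}$. The same proposition and the arithmetic-geometric mean inequality yield
\[
\alpha\|x_n-x^*\|^2\le\|u_n\|\,\|w_n\|\le\frac{\mu q_n^2R^2}{2\sqrt{e^{-t}-e^{-2t}}}.
\]
The function $t\mapsto e^{-t}-e^{-2t}$ is concave on $[0,\ln2]$, with endpoint values $0$ and $1/4$. It is therefore at least $t/(4\ln2)$ on this interval. Since $\mu/\alpha=L^{-2}$, we get \eqref{eq:lip}. Finally, $R\le L\|x_0-x^*\|$ gives \eqref{eq:exact}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item By Lemma~\ref{l:K}, Theorem~\ref{t:main} contains every convergence assertion of the main theorem of \cite{LDT}. If $\gamma_n\ge\gamma>0$, then \eqref{eq:exact} holds for all $n\ge(1+L^2/(\alpha\gamma))^2\ln2$.
\item The condition $\sum\gamma_n=+\infty$ cannot be weakened, since $F=v=\Id$ gives $x_n=x_0\prod_{k\le n}(1+\gamma_k)^{-1}$.
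\item Up to its constant, \eqref{eq:general} can also be derived from the Br\'ezis--Lions estimate $\sigma_n\|u_n\|\le R$. Davis and Yin \cite{DY} bound strong convexity terms in splitting methods by the residual in a similar way. Theorem~\ref{t:sharp} will show that both the order and the constant in \eqref{eq:general} are optimal.
\end{enumerate}
\end{remark}

\begin{example}
A closed graph does not follow from the other hypotheses of Theorem~\ref{t:main}\ref{t:weak}. Let $\HH=\R\times\ell^2$. For $k\ge1$, let $\psi_k$ be the odd function with $\psi_k(t)=t$ on $[0,1]$ and $\psi_k(t)=1+k(t-1)$ for $t\ge1$. The kernel
\[
v(t,y)=\Big(t-\sum_k\frac{\psi_k(y_k)}{k+1},\ (\psi_k(y_k))_k\Big)
\]
is bijective. Its inverse $(s,w)\mapsto\big(s+\sum_kw_k/(k+1),(\psi_k^{-1}(w_k))_k\big)$ is weakly continuous, because each $\psi_k^{-1}$ is continuous and $|\psi_k^{-1}(t)|\le|t|$. Let $G(s,w)=(s+1,0)$ and $F=G\circ v$. Then Assumption 1 holds. If $(e_k)$ is the canonical basis, the zeros $(0,2e_k)$ of $F$ converge weakly to $(0,0)$, which is not a zero.
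\end{example}

We now prove the converse of Theorem~\ref{t:main}\ref{t:weak} for surjective kernels.

\begin{theorem}\label{t:converse}
Let $\dim\HH\ge2$, let $v:\HH\to\HH$ be surjective, and let $(\gamma_n)$ be positive. The following are equivalent:
\begin{enumerate}
\item\label{t:c1} For every $F$ satisfying Assumption 1 with $\zer F\neq\varnothing$, every sequence generated by \textup{(\textbf{GPPA})} converges weakly to a zero of $F$.
\item\label{t:c2} The kernel $v$ has property \textup{(K)}, and $\sum\gamma_n^2=+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t:main} shows that \ref{t:c2} implies \ref{t:c1}. Assume \ref{t:c1}. If $G$ is maximally monotone and has a zero, then $F=G\circ v$ has a zero and satisfies Assumption 1, by Lemma~\ref{l:Minty} and surjectivity. Consequently:
\begin{itemize}
\item[$(*)$] If $(v(x_n))$ is a proximal sequence of such a $G$, then $x_n\wto\bar x$ with $0\in G(v(\bar x))$.
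\end{itemize}

\emph{Step 1: $v$ is injective and $\sum\gamma_n=+\infty$.} If $v(y)=v(y')$, apply $(*)$ with $G=0$ to the sequence $y,y',y,y',\dots$ to get $y=y'$. Next, suppose that $T=\sum\gamma_n<+\infty$, and let $h$ be a unit vector. For each $\tau>T$, the sequence $(t_nh)$ is a proximal sequence of the subdifferential of $\|\cdot-\tau h\|$, whose only zero is $\tau h$. By $(*)$, $v^{-1}(t_nh)\wto v^{-1}(\tau h)$ for every $\tau>T$, which is impossible.

\emph{Step 2: property \textup{(K)}.} Suppose that $a_k=v(y_k)-v(y)\wto0$, that $(\|a_k\|)$ is strictly decreasing, and that $y_k\not\wto y$. Adding a constant to $v$ changes neither the algorithm nor Assumption 1, so we may assume that $v(y)=0$. After extraction, all the $y_k$ lie outside a fixed weak neighborhood of $y$.

Take $(w_n,u_n)$ from Proposition~\ref{p:orbit}. The set
\[
\mathcal M=\{(w_n,u_n):n\ge1\}\cup\{(0,0)\}
\]
is monotone, and $(w_n)$ is a proximal sequence of each of its maximally monotone extensions. By $(*)$, $v^{-1}(w_n)\wto\bar x$, and $z=v(\bar x)$ is a zero of \emph{every} such extension. The sequence $(v^{-1}(w_n))$ has a subsequence in common with $(y_k)$. Hence $\bar x\ne y$ and $z\ne0$.

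Monotonicity gives $\ip{u_n}{w_n-z}\ge0$, and therefore
\[
\ip{u_n}{w_n-z/2}\ge\tfrac12\ip{u_n}{w_n}>0\quad\text{for all }n\ge1.
\]
On the other hand, $\ip{z}{w_n-z/2}<0$ for all but finitely many $n$, because $w_n\wto0$. Thus there is $\varepsilon>0$ such that $\ip{u_n-\varepsilon z}{w_n-z/2}\ge0$ for all $n\ge1$. It follows that $\mathcal M\cup\{(z/2,\varepsilon z)\}$ is monotone. A maximally monotone extension $G$ of this set satisfies both $\varepsilon z\in G(z/2)$ and $0\in G(z)$. This contradicts monotonicity, since $\ip{\varepsilon z}{z/2-z}<0$.

\emph{Step 3: $\sum\gamma_n^2=+\infty$.} We use the classical rotation example. Let $G$ be the linear operator equal to a rotation by $\pi/2$ on a two-dimensional subspace $P$ and to $0$ on $P^\perp$. Its proximal sequence from a unit vector of $P$ stays in $P$ and satisfies $\|w_n\|^2=\prod_{k\le n}(1+\gamma_k^2)^{-1}$. If $\sum\gamma_n^2<+\infty$, a subsequence converges strongly to some $\bar w\in P\setminus\{0\}$. Since $\|w_n\|>\|\bar w\|$, we may assume that its distances to $\bar w$ strictly decrease. By (K), $v^{-1}(w_n)\wto v^{-1}(\bar w)$ along this subsequence. As $G\bar w\ne0$, this contradicts $(*)$.
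\end{proof}

Finally, we show that the estimates in Theorem~\ref{t:main}\ref{t:rate} are sharp.

\begin{theorem}\label{t:sharp}
Fix $\alpha,L,R>0$ and positive steps $(\gamma_k)$. All pairs below satisfy Assumption 1' and have $x^*=v(x^*)=0$.
\begin{enumerate}
\item\label{t:s1} For every $n\ge1$, there are linear $F,v$ on $\R^n$, with $v$ symmetric positive definite and $\|v\|\le L$, and a point $x_0$ with $\|v(x_0)\|=R$, such that
\[
\|x_n\|\ge\max\big\{1,(16\pi s_n)^{-1/4}\big\}\frac{q_nR}{L}.
\]
Thus \eqref{eq:lip} is exact when $s_n\ge\ln2$, and is always sharp within the factor $(16\pi\ln2)^{1/4}<2.5$.
\item\label{t:s2} The supremum of $\|x_n\|^2$ over linear pairs on $\R^n$ and points $x_0$ with $\|v(x_0)\|=R$ is at least $R^2/(4\sqrt\pi\,\alpha\sigma_n)$. For $n=1$, it equals $R^2/(4\alpha\sigma_1)$.
\item\label{t:s3} Let $\gamma_k\equiv\gamma$ and $0<\theta<1$. There is $c>0$ such that, for every $n\ge1$, some pair on $\R^n$ with an $(L,\theta)$-H\"older kernel and some $x_0$ with $\|v(x_0)\|\le R$ satisfy $\|x_n\|\ge c\,n^{-\frac{1+\theta}{4(1-\theta)}}$.
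\item\label{t:s4} For every positive sequence $\varepsilon_n\to0$, there are a single pair on $\ell^2$ and a point $x_0$ such that $\limsup_n\sigma_n\|x_n\|^2/\varepsilon_n=+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:s1}: The pair $v=L\Id$, $F=(\alpha/L)\Id$ gives $\|x_n\|=q_nR/L$. For the other term in the maximum, we use the generator of the translation semigroup on the half-line and the standard integral formula for its resolvent.

Put $\tau_k=\gamma_k/(1+\mu\gamma_k)$. Let $\mathcal E$ be the space of real solutions on $[0,+\infty)$ of
\[
\prod_{k=1}^n\Big(1+\tau_k\frac{d}{dt}\Big)f=0.
\]
It has dimension $n$ and is spanned by functions of the form $t^je^{-t/\tau_k}$. We equip it with the inner product of $L^2(0,+\infty)$ and identify it isometrically with $\R^n$. The operator $Af=-f'$ maps $\mathcal E$ into itself, and $\ip{Af}{f}=f(0)^2/2$. Define
\[
G=A+\mu\Id,\qquad B=\Big(\frac{G+G^*}{2\alpha}\Big)^{1/2},\qquad v=B^{-1},\qquad F=GB^{-1},
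\]
where the adjoint is taken in $\mathcal E$. Since $B^2\succeq L^{-2}\Id$, we have $\|v\|\le L$. For $x=Bf$,
\begin{equation}\label{eq:model}
\ip{Fx}{vx}=\ip{Gf}{f}=\alpha\|x\|^2=\mu\|f\|^2+\tfrac12f(0)^2.
\end{equation}
Moreover, $\gamma F+v=(\Id+\gamma G)B^{-1}$ is invertible for all $\gamma>0$. Hence Assumption 1' holds.

Since $\Id+\gamma_kG=(1+\mu\gamma_k)(\Id+\tau_kA)$, the functions $w_k=v(x_k)$ satisfy
\[
w_n=q_n\prod_{k=1}^n(\Id+\tau_kA)^{-1}w_0.
\]
An integration by parts shows that
\[
\big((\Id+\tau A)^{-1}f\big)(t)=\int_0^{+\infty}\tau^{-1}e^{-r/\tau}f(t+r)\,dr.
\]
Therefore $w_n(0)=q_n\ip{g}{w_0}$, where $g$ is the convolution of the $n$ densities $\tau_k^{-1}e^{-r/\tau_k}$ on $[0,+\infty)$. The Laplace transform of $g$ is $\prod_k(1+\tau_kz)^{-1}$, so $g\in\mathcal E$ by partial fractions. Plancherel's theorem and $\sum_k\tau_k^2=s_n/\mu^2$ give
\[
\|g\|^2=\frac1{2\pi}\int_\R\prod_{k=1}^n\frac1{1+\tau_k^2\xi^2}\,d\xi\ge\frac1{2\pi}\int_\R e^{-s_n\xi^2/\mu^2}\,d\xi=\frac{\mu}{2\sqrt{\pi s_n}}.
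\]
Choose $w_0=Rg/\|g\|$ and $x_0=Bw_0$. By \eqref{eq:model},
\begin{equation}\label{eq:lower}
\alpha\|x_n\|^2\ge\frac12q_n^2R^2\|g\|^2\ge\frac{\mu q_n^2R^2}{4\sqrt{\pi s_n}},
\end{equation}
which is the required bound.

\ref{t:s2}: Let $L\to+\infty$ in \eqref{eq:lower}. Then $q_n\to1$ and $\sqrt{s_n}/\mu\to\sigma_n$, which proves the first claim. For $n=1$, use the exact value $\|g\|^2=1/(2\tau_1)\to1/(2\gamma_1)$ together with \eqref{eq:general}.

\ref{t:s3}: Choose $c_0\in(0,R]$ with $(2c_0)^{1-\theta}(\alpha\gamma)^{\theta/2}\le L$. Take the pair $(F,v)$ leading to \eqref{eq:lower}, with $L$ and $R$ replaced by
\[
L_n=\sqrt{\alpha\gamma n},\qquad R_n=c_0\,n^{-\frac{\theta}{2(1-\theta)}}.
\]
Then $\mu\gamma=1/n$, $q_n\ge1/e$, and $s_n\le1/n$. Hence
\[
\|x_n\|\ge\Big(\frac{n}{16\pi}\Big)^{1/4}\frac{R_n}{eL_n}=c\,n^{-\frac{1+\theta}{4(1-\theta)}},
\]
with $c>0$ independent of $n$.

Let $\Pi$ be the projection onto the closed ball of radius $R_n$ centered at $0$, and put $\tilde v=\Pi\circ v$. Let $\tilde F(x)=\{Fx\}$ if $\|v(x)\|\le R_n$, and $\tilde F(x)=\varnothing$ otherwise. Since $(\Id+\gamma G)^{-1}$ maps this ball into itself, $(\tilde F,\tilde v)$ satisfies Assumption 1' and generates the same sequence from $x_0$. Finally,
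\[
\|\tilde v(x)-\tilde v(y)\|\le\min\{2R_n,L_n\|x-y\|\}\le(2R_n)^{1-\theta}L_n^\theta\|x-y\|^\theta\le L\|x-y\|^\theta.
\]

\ref{t:s4}: Choose $2\le n_1<n_2<\cdots$ with $\varepsilon_{n_j}\le8^{-j}$. Let $(F_j,v_j,x_0^j)$ be the example leading to \eqref{eq:lower} for $n=n_j$ and $R=2^{-j}$. Since $4\sqrt\pi<8$, we may take its Lipschitz constant $L_j\ge1$ so large that
\[
\|x_{n_j}^j\|^2\ge\frac{4^{-j}}{8\alpha\sigma_{n_j}}.
\]
As $g(0)=0$ for $n\ge2$, identity \eqref{eq:model} gives $\|x_0^j\|=2^{-j}/L_j$. Thus $x_0=(x_0^j)_j$ belongs to the Hilbert sum of the spaces $\R^{n_j}$, which we identify with $\ell^2$.

Set $v(x)=(v_jx^j)_j$ if this sequence is square summable, and $v(x)=0$ otherwise. Set $F(x)=\{(F_jx^j)_j\}$ if both $(v_jx^j)_j$ and $(F_jx^j)_j$ are square summable, and $F(x)=\varnothing$ otherwise. The pair is $\alpha$-strongly monotone. For $w\in\ell^2$ and $\gamma>0$, the vectors $x^j=(\gamma F_j+v_j)^{-1}w^j$ satisfy
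\[
\|v_jx^j\|^2+2\alpha\gamma\|x^j\|^2+\gamma^2\|F_jx^j\|^2=\|w^j\|^2.
\]
Hence $\ran(\gamma F+v)=\ell^2$. From $x_0$, the algorithm acts componentwise, and therefore $\sigma_{n_j}\|x_{n_j}\|^2/\varepsilon_{n_j}\ge2^j/(8\alpha)$.
\end{proof}

\begin{remark}
For strongly monotone pairs, the two step size conditions have different roles. The algorithm converges on every solvable problem exactly when $\sum\gamma_n=+\infty$. It converges uniformly over the problems with given $\alpha$ and $R$ exactly when $\sum\gamma_n^2=+\infty$. If only the first condition holds, Theorem~\ref{t:sharp}\ref{t:s4} shows that convergence can be arbitrarily slow.
\end{remark}

\section{Applications}\label{sec5}

\subsection{Choosing a Nonlinear Kernel}

Fix steps with $\sum\gamma_n^2=+\infty$, and call a surjective kernel \emph{universal} if it satisfies Theorem~\ref{t:converse}\ref{t:c1}.

\begin{corollary}
\begin{enumerate}
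\item On $\R^d$ with $d\ge2$, the universal kernels are exactly the homeomorphisms.
\item Let $\psi:\R\to\R$ be a bi-Lipschitz bijection. The kernel $v(x)=\psi\circ x$ on $L^2(0,1)$ is universal if and only if $\psi$ is affine.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases, Theorem~\ref{t:converse} and Lemma~\ref{l:K} show that $v$ is universal exactly when it is bijective with a weakly continuous inverse. A continuous bijection of $\R^d$ is a homeomorphism by invariance of domain, which proves (i).

For (ii), let $f_k$ take the values $a$ and $b$ alternately on consecutive intervals of length $1/(2k)$. Then $f_k\wto(a+b)/2$ and $v^{-1}(f_k)\wto(\psi^{-1}(a)+\psi^{-1}(b))/2$. Weak continuity forces the continuous function $\psi^{-1}$ to preserve midpoints, and hence to be affine. The converse is clear.
\end{proof}

\begin{example}
A closed graph cannot replace (K), even for a small Lipschitz perturbation of the identity. Apply Proposition~\ref{p:orbit} to $a_k=(1+1/k)e_k$, where $(e_k)$ is the canonical basis of $\ell^2$. Let $G$ be a maximally monotone extension of $\{(w_n,u_n):n\ge1\}\cup\{(0,0)\}$. Split the points $a_k$ visited by $(w_n)$ into two infinite sets $S$ and $S'$. On $\R\times\ell^2$, for any $\varepsilon>0$, define
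\[
F(t,y)=\{0\}\times G(y),\qquad v(t,y)=\big(t-\varepsilon\operatorname{dist}(y,S),\,y\big).
\]
Then $F$ is maximally monotone and has a zero, $v$ is a bi-Lipschitz bijection, and Assumption 1 holds. The algorithm generates $x_n=(\varepsilon\operatorname{dist}(w_n,S),w_n)$. Its first coordinate is $0$ when $w_n\in S$ and at least $\varepsilon\sqrt2$ when $w_n\in S'$. Thus $(x_n)$ does not converge weakly.
\end{example}

\subsection{Strongly Monotone Problems Subject to Linear Constraints}

Let $A$ be maximally monotone and $\alpha$-strongly monotone on $\HH$, and let $C$ be a bounded linear operator from $\HH$ to another Hilbert space. Suppose that
\[
0\in A(y^*)+C^*\lambda^*,\qquad Cy^*=d.
\]
Given $\lambda_0$, the method of multipliers determines $(y_n,\lambda_n)$ by
\[
0\in A(y_n)+C^*\lambda_n,\qquad\lambda_n=\lambda_{n-1}+\gamma_n(Cy_n-d).
\]

\begin{corollary}
If $\sum\gamma_n=+\infty$, then $y_n\to y^*$. For arbitrary steps and all $n\ge1$,
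\[
\|y_n-y^*\|^2\le\frac{\|\lambda_0-\lambda^*\|^2}{4\alpha\sigma_n}.
\]
This bound is sharp within the factor $\sqrt\pi$, even when $A$ and $C$ are matrices.
\end{corollary}

\begin{proof}
Put $w_n=\lambda_n-\lambda^*$ and $u_n=d-Cy_n$. Then $w_{n-1}=w_n+\gamma_nu_n$. For $n,k\ge1$, the strong monotonicity of $A$ gives
\[
\ip{u_n}{w_n}\ge\alpha\|y_n-y^*\|^2,\qquad\ip{u_n-u_k}{w_n-w_k}\ge\alpha\|y_n-y_k\|^2.
\]
The proofs of Theorem~\ref{t:main}\ref{t:strong} and of \eqref{eq:general} use only these relations, so they apply to $(y_n)$.

For sharpness, take a linear pair from Theorem~\ref{t:sharp}\ref{t:s2}, and set $A=F^*v$, $C=-F$, and $d=0$. Then $A$ is $\alpha$-strongly monotone, $(y^*,\lambda^*)=(0,0)$ is a solution, and the iterates from $\lambda_0=v(x_0)$ are $(y_n,\lambda_n)=(x_n,v(x_n))$.
\end{proof}

With a constant penalty, the worst-case primal error over this class therefore has order exactly $n^{-1/4}$.

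\section{Conclusion}\label{sec6}

We have given necessary and sufficient conditions for the weak convergence of (\textbf{GPPA}) with a surjective kernel, the optimal step size condition for its strong convergence, and sharp error bounds for arbitrary, H\"older, and Lipschitz kernels. Two questions remain open. For Lipschitz kernels and $s_n<\ln2$, we have determined the worst-case error only within an absolute factor. Also, our sublinear lower bounds use dimensions that grow with $n$, and we do not know the optimal exponents in a fixed finite dimension.

\end{document}
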